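# Approximating the Optimal Adaptive Policy for Energy-Efficient Reliable Multicast in Lossy Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Reliable multicast over lossy links is usually planned on a fixed tree, although a policy that reacts to actual receptions can spend far less energy. The best such policy is known for one destination. For $k$ destinations, it solves a decision process with exponentially many states. We show that this optimum can be approximated almost as well as in lossless networks. Duty cycles, power levels and link qualities are arbitrary. We assume known loss statistics, independence between transmissions, free control messages and no deadline. For input size $N$ and any integer $h\ge1$, we compute in time $N^{O(h)}$ a policy whose expected energy is $O(h^3k^{1/h})$ times that of the best adaptive policy. This gives ratio $O(k^\epsilon)$ in polynomial time for every fixed $\epsilon>0$. A second algorithm attains ratio $O(\log^2k)$ in time $N^{O(\log^2k)}$. Conversely, the problem is as hard to approximate as Directed Steiner Tree, up to a constant factor, even with symmetric independent links and one power level, provided weak links are allowed.

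## I. INTRODUCTION

A sensor network that distributes commands or code must reach every intended node while spending little energy. Han, Luo, Xiang, Xiao and Huang [1] studied this task with lossy links, duty-cycling, adjustable power and the wireless broadcast advantage all present. Their solutions, and the optimum they compare against, are trees in which each node retransmits until its designated children have the packet.

The best tree can be far from the least energy that reliable multicast needs. A node with $M$ weak links of quality $1/M$ needs $M$ transmissions on average to reach a designated neighbor, but fewer than two to reach some neighbor. The natural benchmark is therefore the best *adaptive* policy, which chooses every transmission after seeing who received the earlier ones.

For one destination, this optimum can be computed exactly, because only the best-placed copy of the packet matters [2], [4], [5]. With several destinations, the value of a copy depends on where all the other copies are and on which destinations remain. Serving the $k$ destinations separately gives ratio $k$, and we know of no better earlier guarantee for the general problem.

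We give two algorithms for the model of Section III. It has known loss statistics, independent transmissions, free control messages and no deadline. Both ratios are measured against all adaptive policies. Neither depends on degrees, power levels, duty cycles or link qualities.

- For every integer $h\ge1$, we obtain ratio $3h^2(h+1)k^{1/h}$ in time $N^{O(h)}$, where $N$ is the input size (Theorem 2).
- We obtain ratio $O(\log^2k)$ in time $N^{O(\log^2k)}$ (Theorem 3).

We also show that symmetric lossy links can encode Directed Steiner Tree (DST) (Theorem 1). The conditional lower bounds for DST then indicate that $k^\epsilon$ is the right answer in polynomial time, and that our second ratio is within $O(\log\log k)$ of the right answer in quasi-polynomial time.

Section II discusses earlier work, and Section III defines the problem. Sections IV and V present and analyze the algorithms, and Section VI concludes. The proofs of Theorem 1 and of all lemmas are in the Appendix.

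## II. RELATED WORK

**Lossy Links with Fixed Trees:** Han et al. [1] obtain ratio $O(\log\Delta\log k)$ in polynomial time against the best tree, where $\Delta$ is the maximum degree. They assume symmetric links. Their hidden constant depends on the worst link quality and on the ratio of the extreme power levels.

**Lossy Links with Adaptive Forwarding:** Lott and Teneketzis [2] proved that an index policy is optimal for one destination. Opportunistic and anypath routing developed this direction [3]–[5]. Opportunistic multicast [6] and flooding [7] protocols also exist, but we know of no ratios for them against the adaptive optimum. Minimum-cost coded multicast [8] concerns long packet streams, whereas we deliver one packet.

**Reliable Links:** With lossless directed links, the problem is equivalent to DST. Height reduction [9], [10] and recursive greedy selection [11] give ratio $O(h^3k^{1/h})$ in time $N^{O(h)}$. Belgi and Nutov [18] recently improved this to $O(h^2k^{1/h})$. Ratio $O(\log^2k/\log\log k)$ is attainable in quasi-polynomial time [15], [16], and conditional lower bounds appear in [15], [17], [18]. For undirected Group Steiner Tree, ratio $O(\log^2k)$ is attainable in polynomial time [19].

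These DST analyses cut an optimal tree into balanced pieces. For a random tree, the cuts would depend on future receptions, which a policy cannot see. Our first algorithm borrows the linear programs over vertex sequences used in [13], [17] and the rounding idea of [12]. It applies height reduction to a fractional tree that prices random receptions.

**Stochastic Covering:** Stochastic set cover [20] is the single-hop case. Rohwedder and Zenklusen [21] approximate submodular rewards along one trajectory of an explicitly given Markov decision process. Their ratio is logarithmic in the horizon, and their running time is quasi-polynomial. Our second algorithm shares with [21] and [14] the idea of conditioning on a few earlier states. Their results do not apply directly, because our state space is exponential and our horizon is unbounded.

**Summary:** The new ingredients are a lower bound on all adaptive policies, called a flow tree, and two ways of turning it into a policy with little memory. The second uses retransmission quotas, which leave only $O(\log k)$ places worth returning to at any time.

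## III. MODEL AND PROBLEM DEFINITION

Let $V$ be the set of nodes. A source $s$ holds one packet for a set $K\subseteq V\setminus\{s\}$ of $k\ge2$ destinations.

**Definition 1 (Action):** An action $a$ has a sender $u_a$, an energy $c_a>0$ and a random reception set $R_a\subseteq V$. Each use draws a fresh copy of $R_a$, independently of the past. The law of $R_a$ has one of two forms.

- *Independent:* each $v$ belongs to $R_a$ independently, with a given probability $p_{av}$.
- *Listed:* the possible sets $R$ are listed with their probabilities $q_a(R)$. This form allows correlated receivers.

In the networks of [1], an action consists of a sender, a slot of the working period and a power level. Then $p_{av}$ is the link quality at that power if $v$ is awake in that slot, and zero otherwise. Transmissions occur one at a time. Waiting and control messages, including acknowledgments, are free.

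**Definition 2 (ARM Problem):** A policy repeatedly chooses an action whose sender holds the packet, using all earlier outcomes and its own random choices. It must inform all of $K$ with probability one. The Adaptive Reliable Multicast (ARM) problem is to minimize the expected total energy.

We assume that the optimum, $\mathrm{OPT}$, is finite. It is attained, by backward induction over the sets of informed nodes. All data are rational, and $N$ is their total bit length. The running time of our algorithms is the time needed to compute their forwarding tables. Each execution step then takes a table look-up and random draws.

**Theorem 1:** Consider a unit-cost DST instance with $m$ arcs, $k$ terminals and optimum $\tau$. In polynomial time one can build an ARM instance with $k$ destinations, symmetric independent links and one unit-energy action per node, such that
$$\tfrac34\tau\le\mathrm{OPT}\le4\tau .$$
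Moreover, simulating at most $8m^2$ transmissions of any policy with ratio $\rho\le m$ yields, with probability at least $1/4$, a Steiner tree with at most $8\rho\tau$ arcs.

## IV. APPROXIMATION ALGORITHMS

Both algorithms work in rounds. We write $D$ for the destinations that remain at the start of a round, and $r=|D|$.

### A. The Relay Graph

We first replace actions, which have many receivers, by *moves*, which have one.

**Definition 3 (Relay Graph):** The relay graph has a vertex set $W\supseteq V$. A move $e$ has a tail in $W$, a cost $c_e\ge0$ and a random outcome in $W$ with law $P_e$.

- A listed action $a$ contributes a vertex $[a,R]$ for each listed set. A move of cost $c_a$ leads from $u_a$ to $[a,R]$ with probability $q_a(R)$. For each $v\in R$, a free deterministic move leads from $[a,R]$ to $v$.
- An independent action $a$ with $p_a=\sum_vp_{av}>0$ contributes a vertex $[a]$. A deterministic *entry move* of cost $c_a$ leads from $u_a$ to $[a]$. A *sampling move* of cost $c_a/p_a$ leads from $[a]$ to $v$ with probability $p_{av}/p_a$.

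A *strategy* starts with $s$ reached and repeatedly plays a move whose tail has been reached. Outcomes are drawn independently and become reached.

**Lemma 1:** Any strategy that stops with probability one can be executed in the network so that every reached node of $V$ holds the packet. The expected energy is at most the expected cost of the strategy.

It therefore suffices to design strategies. For a move $e$ and a vector $y\ge0$ on the support of $P_e$, define the *price*
$$\pi_e(y)=c_e\max_v\frac{y(v)}{P_e(v)} .$$
Prices are monotone, homogeneous and subadditive.

To *steer* $e$ by $y\ne0$, put $\lambda=\max_v y(v)/P_e(v)$. Play $e$ until an outcome is accepted, accepting $v$ with probability $y(v)/(\lambda P_e(v))$. The accepted outcome has law $y/\|y\|_1$, and the expected cost is $\pi_e(y)/\|y\|_1$.

We also need a standard fact about finite decision processes. Let $o$ be the initial state, and suppose each control $\alpha$ either stops the process or leads to a random state. Consider $x\ge0$ satisfying, for every state $\xi$,
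$$\sum_\alpha x(\xi,\alpha)=z\cdot\mathbb 1[\xi=o]+\sum_{\xi',\alpha}x(\xi',\alpha)\Pr[\xi\mid\xi',\alpha].\tag{1}$$

**Lemma 2:** Let $z>0$, and in each state choose controls in proportion to $x$. Then the process stops with probability one. On reachable states, $x(\xi,\alpha)/z$ is the expected number of uses of $(\xi,\alpha)$. The rest of $x$ satisfies (1) with $z=0$ and gives no weight to stopping.

### B. Solving ARM with Local Walkers

Fix $h\ge1$. A *label* of length $i\le h$ is a sequence $\sigma=(s,v_1,\dots,v_i)$ of vertices of $W$. Its last vertex is $\mathrm{end}(\sigma)$, and $\sigma v$ is its extension by $v$.

Each label has a variable $z_\sigma\ge0$. Each label of length less than $h$ also has a vector $y_{\sigma,e}\ge0$ for every move $e$. For $t\in D$, let $F_\sigma(t)$ be the sum of $z_{\sigma'}$ over the labels $\sigma'$ of length $h$ that begin with $\sigma$ and end at $t$.

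The program LP1 minimizes $\sum_{\sigma,e}\pi_e(y_{\sigma,e})$ subject to $z_{(s)}=1$, $F_{(s)}=\mathbf 1$, and
$$\sum_e y_{\sigma,e}(v)=z_{\sigma v}+\sum_{e:\ \mathrm{tail}(e)=v}\|y_{\sigma,e}\|_1,\tag{2}$$
$$\|F_\sigma\|_\infty\le z_\sigma\le\|F_\sigma\|_1 .\tag{3}$$
Constraint (2) applies to all $\sigma$ of length less than $h$ and all $v\ne\mathrm{end}(\sigma)$. Constraint (3) applies to all labels. Put $Z_\sigma=\sum_vz_{\sigma v}$.

**Algorithm 1: LW-ARM.** Set $D=K$, and repeat the following round while $D\neq\emptyset$.

1. Solve LP1, unless $D$ is unchanged. Create one token with label $(s)$.
2. Each token whose label $\sigma$ has length less than $h$ launches a Poisson number of independent *walkers* from $\mathrm{end}(\sigma)$, with mean $Z_\sigma/z_\sigma$.
3. A walker at $v$ either stops, or picks a move $e$ with tail $v$. The probabilities are proportional to $z_{\sigma v}$ and $\|y_{\sigma,e}\|_1$, respectively. In the second case, it steers $e$ by $y_{\sigma,e}$ and continues from the accepted outcome.
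4. A walker that stops at $v$ becomes a token with label $\sigma v$.
5. When all tokens have been processed, remove the reached destinations from $D$.

At most $k$ linear programs of size $N^{O(h)}$ are solved. Within a round, a node needs only the labels that it receives and the acknowledgments of its own transmissions.

### C. Solving ARM with Checkpoints

For this algorithm, set $h=\lceil\log_2k\rceil$ and $L=4^h$. The algorithm keeps a small set $S$ of reached vertices, called checkpoints. It also counts *hits*, which are declared visits to destinations. The same destination may be hit many times, and the linear program will limit such repetition.

A *snapshot* is a pair $(n,S)$ with a counter $0\le n\le L$ and a set $S\subseteq W$ of size at most $h+1$. A state consists of the current snapshot and a list of at most $2h+1$ earlier snapshots, called *marks*. Their counters are nondecreasing and at most $n$. Initially, the current snapshot and the only mark are both $(0,\{s\})$. The controls are:

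**C1 (play):** If $|S|\le h$, play a move with tail in $S$ and add its outcome to $S$.

**C2 (drop):** Delete a vertex from $S$.

**C3 (hit):** If $n<L$ and the last mark has counter $n$, hit some $t\in S\cap D$ and increase $n$ by one.

**C4 (mark):** Keep a nonempty prefix of at most $2h$ marks, and append the current snapshot.

**C5 (stop):** End the round.

Only C1 has a cost. The *weight* $\omega(\sigma)$ of a list $\sigma$ is the difference between the counters of its last two marks. A list with one mark has weight zero. Given $x$ as in (1), let $G_\sigma(t)$ be the total value of $x$ on hits of $t$, over the states whose list begins with $\sigma$.

The program LP2 has variables $x,z\ge0$ and minimizes the total cost of $x$. It requires (1), total value one on hit controls, and
$$\sum_\sigma\omega(\sigma)\,\|G_\sigma\|_\infty\le60h.\tag{4}$$

**Algorithm 2: CP-ARM.** Set $D=K$, and repeat the following round while $D\ne\emptyset$.

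1. Solve LP2, unless $D$ is unchanged.
2. From the initial state, choose controls in proportion to $x$ until the process stops.
3. Remove the reached destinations from $D$.

There are $N^{O(h)}$ snapshots. Hence each of the at most $k$ linear programs has size $N^{O(h^2)}$.

## V. PERFORMANCE ANALYSIS

### A. A Method for Performance Analysis

We compare both programs with a deterministic object extracted from the optimal policy. It may be enormous, but it is never computed.

**Definition 4 (Flow Tree):** A flow tree $T$ is a finite rooted tree of *sites*. A site $w$ has a location $\ell(w)\in W$ and a deposit $d_w\ge0$, which is zero unless $\ell(w)\in D$. The children of $w$ are partitioned into *branches*. A branch $b$ has a move $e_b$ with tail $\ell(w)$, and its members have distinct locations in the support of $P_{e_b}$.

The *load* $f_w\in\mathbb R^D$ gives, for each $t\in D$, the total deposit at location $t$ in the subtree $T_w$. The cost of the tree is
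$$\mathrm{cost}(T)=\sum_b c_{e_b}\max_{w\in b}\frac{\|f_w\|_\infty}{P_{e_b}(\ell(w))}.$$

**Lemma 3:** For every nonempty $D\subseteq K$, some flow tree has its root located at $s$, root load $\mathbf 1$, and cost at most $3\,\mathrm{OPT}$.

Rounds are combined by the usual greedy charging argument.

**Lemma 4:** Let $g$ be nonincreasing. Suppose that, for each nonempty $D$, a round stops with probability one and reaches an expected number $\eta(D)>0$ of members of $D$. If its expected cost is at most $g(|D|)\eta(D)$, then repeating rounds reaches all of $K$ with probability one, at expected cost at most $\sum_{r=1}^kg(r)$.

### B. Analyzing the LW-ARM Algorithm

The ratio $\|f_w\|_1/\|f_w\|_\infty$ measures how many destinations effectively share a site. Cutting the flow tree according to this ratio gives the first lemma below.

**Lemma 5:** LP1 has value at most $3h\,r^{1/h}\,\mathrm{OPT}$.

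**Lemma 6:** A round of LW-ARM stops with probability one and has expected cost at most the value of LP1. It reaches each $t\in D$ with probability at least $1/(h+1)$.

Apply Lemma 4 with $g(r)=3h(h+1)r^{1/h-1}\mathrm{OPT}$. Since $\sum_{r\le k}r^{1/h-1}\le hk^{1/h}$, Lemma 1 gives:

**Theorem 2:** For every ARM instance and integer $h\ge1$, LW-ARM runs in time $N^{O(h)}$. It informs all destinations with probability one, using expected energy at most $3h^2(h+1)k^{1/h}\,\mathrm{OPT}$.

### C. Analyzing the CP-ARM Algorithm

Constraint (4) bounds the expected number of pairs of hits on the same destination. This yields:

**Lemma 7:** Let $(x,z)$ be feasible for LP2, with cost $B$. Then $z>0$. The resulting round stops with probability one, has expected cost at most $B/z$, and reaches at least $1/((120h+1)z)$ members of $D$ in expectation.

The main task is to show that LP2 loses only a constant factor. Take the flow tree of Lemma 3 and delete the sites of zero load. From the leaves upward, we give each site $w$ a *level* $j_w$, a number $\zeta_w$ and two procedures. Put
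$$\mu_w=d_w+\sum_{w'\text{ child of }w}\zeta_{w'}.$$

- An *iteration* at $w$ makes one hit on $\ell(w)$ with probability $d_w/\mu_w$. With probability $\sum_{w'\in b}\zeta_{w'}/\mu_w$, it instead picks branch $b$. It then steers $e_b$ by the weights $(\zeta_{w'})_{w'\in b}$ and makes a call at the accepted child.
- A *call* at $w$ runs independent iterations. It returns after the first iteration that brings its total to at least $2^{j_w}$ hits, its *quota*. Repeated hits and hits in nested calls all count.

Let $\zeta_w$ be $\mu_w$ divided by the expected number of iterations in a call.

**Lemma 8:** The levels can be chosen in $\{0,\dots,h-1\}$ so that the following hold for every $w$.

1. $\|f_w\|_\infty\le\zeta_w\le2\|f_w\|_\infty$.
2. A call at $w$ has expected hit vector $f_w/\zeta_w$ and expected cost at most $2\,\mathrm{cost}(T_w)/\zeta_w$.
3. Condition on the past at the start of any iteration. Until its call returns, each destination is hit at most once in expectation.

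Calls may nest very deeply. However, once a call of level $j$ starts, every enclosing call of level at most $j$ is certain to meet its quota. Those calls will never iterate again, so their locations can be forgotten. This is why few checkpoints suffice.

**Lemma 9:** The call at the root, cut off after $L$ hits, can be executed with controls C1–C5 so that:

1. Each new mark is placed at the start of an iteration, using only the past. It is removed before any hit that follows the return of that iteration's call.
2. In every run with $H'$ hits, the lists produced by C4 have total weight at most $60hH'$.

**Lemma 10:** LP2 is feasible and has value at most $12\,\mathrm{OPT}/r$.

Lemmas 7 and 10 allow us to take $g(r)=12(120h+1)\mathrm{OPT}/r$ in Lemma 4. With Lemma 1, we obtain:

**Theorem 3:** For every ARM instance, CP-ARM runs in time $N^{O(\log^2k)}$. It informs all destinations with probability one, using expected energy at most
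$$12\,(120\lceil\log_2k\rceil+1)(1+\ln k)\,\mathrm{OPT}=O(\log^2k)\,\mathrm{OPT}.$$

### D. The Price of Unreliable Links

The following table compares these results with the best ratios known for DST.

| Running time | Lossless links (DST) | Lossy links, adaptive optimum |
|---|---|---|
| Polynomial | $O(k^\epsilon)$ [11] | $O(k^\epsilon)$ |
| $N^{O(h)}$ | $O(h^2k^{1/h})$ [18] | $O(h^3k^{1/h})$ |
| Quasi-polynomial | $O(\log^2k/\log\log k)$ [15], [16] | $O(\log^2k)$ |

Theorem 1 preserves $k$, and rounding and subdividing arcs reduces DST to unit costs with a constant loss. Thus any efficiently simulable ARM policy gives a randomized DST algorithm with the same ratio, up to a constant.

By [17, Theorem 1.3], a randomized polynomial-time $n^{o(1)}$-approximation for unit-cost DST on $n$ vertices, with a computable rate for the $o(1)$, would give a randomized fixed-parameter algorithm for Clique. In quasi-polynomial time, [15] excludes ratio $o(\log^2k/\log\log k)$ for DST. That result assumes the Projection Games Conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{ZPTIME}(2^{n^\epsilon})$.

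Our reduction uses links of polynomially small quality. It says nothing about symmetric links of constant quality, which is the setting of the polynomial-time algorithm in [1].

## VI. CONCLUSION

With known, temporally independent losses and free feedback, the best adaptive multicast policy can be approximated nearly as well as a directed Steiner tree. A factor of $\log\log k$ remains open in quasi-polynomial time. It is also open whether ratio $O(\log^2k)$ is attainable in time $N^{O(\log k)}$. Our results concern approximability: the linear programs are large, and we have not evaluated the policies experimentally.

## APPENDIX

**Proof of Theorem 1:** Put $M=16m^2$. Replace each arc $e=(u,v)$ by a node $x_e$ and $M$ relays. Join $u$ to $x_e$ by a perfect link. Join $x_e$ to each relay by a link of quality $1/M$, and each relay to $v$ by a perfect link. All links are symmetric and independent.

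To cross the arc, $u$ transmits once, $x_e$ transmits until some relay hears, and that relay transmits once. Since $(1-1/M)^M<1/2$, this costs less than $4$ in expectation. Hence $\mathrm{OPT}\le4\tau$.

A policy with ratio $\rho\le m$ has expected energy at most $4\rho\tau\le4m^2$. Call a run *bad* if some $x_e$ ever hears a relay. A run is bad with probability at most $4m^2/M=1/4$.

In any other run, each $x_e$ is first informed by the tail of $e$. An original vertex $v\ne s$ must therefore be first informed by a relay of some arc $e=(u,v)$. That relay was informed by $x_e$, and $x_e$ by $u$. So the arcs $e$ for which $x_e$ transmitted contain a Steiner tree, whose size is at most the energy spent.

Applying this to an optimal policy gives $\mathrm{OPT}\ge3\tau/4$. By Markov's inequality, with probability at least $1/4$ a run is not bad and uses at most $8\rho\tau\le8m^2$ transmissions. ∎

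**Proof of Lemma 1:** The paid move of a listed action is one transmission. Its free moves need no transmission.

Fix an independent action $a$. After each transmission, set $n_v=0$ for $v\notin R_a$. For $v\in R_a$, independently set $n_v=i\ge1$ with probability $e^{-p_{av}}p_{av}^{\,i-1}/i!$, and $n_v=0$ otherwise. This is possible because $1-e^{-p}\le p$. Unconditionally, the $n_v$ are independent Poisson variables with means $p_{av}$.

For the $j$th transmission, place $n_v$ points labeled $v$ uniformly in $(j-1,j]$. Imagine that all transmissions are drawn in advance. The points then form a Poisson process of rate $p_a$. Their labels are independent with law $p_{av}/p_a$, and independent of the positions. Every revealed label is an informed node.

Execute an entry move by transmitting once. Execute a sampling move by taking the earliest unused point, first transmitting as often as needed to reveal one. The strategy is shown only the labels, so its outcomes have the correct law.

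Suppose the strategy makes $J$ sampling moves, and let $\theta_J$ be the position of the $J$th point, with $\theta_0=0$. An entry move precedes all sampling. So a transmission caused by sampling is the $(j+1)$th for some integer $1\le j<\theta_J$, and there are at most $\theta_J$ of them. As $J$ is independent of the positions, $\mathbb E\theta_J=\mathbb EJ/p_a$. The sampling costs therefore pay for these transmissions in expectation. ∎

**Proof of Lemma 2:** Let $Q$ be the set of reachable states. By (1), each state in $Q$ has positive outflow, so the rule is well defined. No flow goes from $Q$ to its complement. Summing (1) over the complement shows that all flow from there stays there and never stops. Thus (1) splits into two systems.

Let $C\subseteq Q$ be the states from which stopping is impossible. Summing (1) over $C$ shows that $o\notin C$ and that no flow enters $C$. Hence $C$ is empty, and the chain on $Q$ is transient. Its equations for the expected numbers of visits have a unique solution, which is $\sum_\alpha x(\xi,\alpha)/z$. ∎

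**Proof of Lemma 3:** Stop an optimal policy after a fixed number of steps, large enough that each destination is informed with probability at least $2/3$.

A *chain* is a sequence $\gamma$ of triples $(i_j,a_j,v_j)$ with increasing step numbers $i_j$. It *occurs* if, for every $j$, step $i_j$ uses action $a_j$, has sender $v_{j-1}$, and informs $v_j$ for the first time. Here $v_0=s$, and the empty chain ends at $s$. For a listed action, the triple also specifies the reception set. In every run, each informed node is the end of exactly one occurring chain.

Let $a$ be sent from the end of $\gamma$, and let step $i$ be later than all steps of $\gamma$. Put
$$x(\gamma,i,a)=\Pr[\gamma\text{ occurs and step }i\text{ uses }a].$$
The sender's chain is unique, so $\sum_{\gamma,i,a}c_a\,x(\gamma,i,a)\le\mathrm{OPT}$.

For every chain of positive probability, create a site located at its end. If the end lies in $D$, give the site deposit $\Pr[\gamma\text{ occurs}]$. For each $(\gamma,i,a)$ with $x=x(\gamma,i,a)>0$, connect $\gamma$ to its extensions by step $i$ and action $a$ as follows.

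- If $a$ is independent, use an entry branch to a new site at $[a]$. That site has one sampling branch containing all the extensions.
- If $a$ is listed, use one branch containing new sites at the vertices $[a,R]$. Attach each extension to the appropriate new site by a free branch.

Now $f_w(t)$ is the probability that the occurring chain of $t$ lies in $T_w$. The event defining $x$ is independent of the receptions in step $i$. Hence $\|f_w\|_\infty$ is at most $x$ at the new site $[a]$, at most $xp_{av}$ at its child located at $v$, and at most $xq_a(R)$ at the new site $[a,R]$. The branches of $(\gamma,i,a)$ thus cost at most $2c_ax$, and the tree costs at most $2\,\mathrm{OPT}$.

Finally, scale the deposits of each destination by a factor of at most $3/2$ to make the root load $\mathbf 1$. ∎

**Proof of Lemma 4:** There are finitely many sets $D$, and each round makes progress with positive probability. So the process ends with probability one.

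Charge $g(|D|)$ to each destination removed in a round. Given the past, the expected charge of a round is at least its expected cost. In every run, the $i$th destination removed is charged at most $g(k-i+1)$. ∎

**Proof of Lemma 5:** Put $\kappa=r^{1/h}$. Say that a flow tree has *spread* at most $\theta$ if $\|f_w\|_1\le\theta\|f_w\|_\infty$ at every non-root site. Every flow tree has spread at most $r=\kappa^h$.

A *$j$-solution from $u$* assigns the variables of LP1, with $h$ replaced by $j$ and $s$ by $u$. It must satisfy (2), and must satisfy (3) for all labels other than $(u)$. A sum of $j$-solutions from $u$ is again one, and its cost is at most the sum of their costs.

We claim that a flow tree $T$ rooted at location $u$, with spread at most $\kappa^j$, yields a $j$-solution from $u$ with $F_{(u)}=f_{\rm root}$ and cost at most $j\kappa\,\mathrm{cost}(T)$. The case $j=h$ and Lemma 3 then prove the lemma.

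We first describe a routing step. Suppose sites are given nonnegative masses, and the total mass $M_w$ in $T_w$ satisfies
$$M_w\le\kappa\|f_w\|_\infty\quad\text{for every non-root site }w.\tag{5}$$
Let $z_{(u,v)}$ be the total mass at location $v$. Let $y_{(u),e}(v)$ be the sum of $M_w$ over the sites $w$ located at $v$ that belong to branches with move $e$. These values satisfy (2) for the label $(u)$. By subadditivity and (5), their total price is at most $\kappa\,\mathrm{cost}(T)$.

For $j=1$, use the deposits as masses. Then $M_w=\|f_w\|_1$, so (5) holds, and (3) is immediate.

For $j>1$, process the sites from the leaves upward. Let $f'_w$ be the deposit vector of $w$ plus the vectors $f'$ of its uncut children. Cut a non-root site $w$ from its parent if
$$\|f'_w\|_1>\kappa^{j-1}\|f'_w\|_\infty.$$
The resulting pieces are flow trees with loads $f'\le f$ and spread at most $\kappa^{j-1}$. What remains of each branch lies in a single piece, so their total cost is at most $\mathrm{cost}(T)$.

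Give the root $w$ of each piece the mass $\|f'_w\|_\infty$. For a non-root site $w$ of $T$, all pieces rooted in $T_w$ were cut off, and their deposits are disjoint. Hence
$$M_w\le\|f_w\|_1/\kappa^{j-1}\le\kappa\|f_w\|_\infty ,$$
so the routing step applies.

Apply the induction hypothesis to each piece. Add the solutions whose roots have the same location, and prefix their labels with $u$. For a label $(u,v)$, we get $F_{(u,v)}=\sum f'_w$ and $z_{(u,v)}=\sum\|f'_w\|_\infty$, summed over the piece roots located at $v$. So (3) holds. The total cost is at most $(\kappa+(j-1)\kappa)\,\mathrm{cost}(T)$. ∎

**Proof of Lemma 6:** Summing (2) over $v\ne\mathrm{end}(\sigma)$ gives conservation at $\mathrm{end}(\sigma)$, with supply $Z_\sigma$. By Lemma 2, a walker of $\sigma$ stops at $v$ with probability $z_{\sigma v}/Z_\sigma$. Its expected cost is at most $\sum_e\pi_e(y_{\sigma,e})/Z_\sigma$.

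A token with label $\sigma$ therefore creates independent Poisson numbers of tokens $\sigma v$, with means $z_{\sigma v}/z_\sigma$. In expectation, label $\sigma$ has $z_\sigma$ tokens and $Z_\sigma$ walkers. This proves termination and the cost bound.

Fix $t\in D$ and a label with $z_\sigma>0$. Let $\beta_\sigma$ be the probability that a token $\sigma$ is, or has as a descendant, a token of length $h$ ending at $t$. Put $\varphi=F_\sigma(t)/z_\sigma\le1$. We show that $\beta_\sigma\ge\varphi/(j+1)$ when $\sigma$ has length $h-j$. This is clear for $j=0$. For $j\ge1$, induction gives
$$\beta_\sigma=1-\exp\Big(-\sum_v\frac{z_{\sigma v}\beta_{\sigma v}}{z_\sigma}\Big)\ge1-e^{-\varphi/j}\ge\frac{\varphi}{j+\varphi}\ge\frac{\varphi}{j+1}.$$
At the label $(s)$, we have $\varphi=1$ and $j=h$. ∎

**Proof of Lemma 7:** A solution of (1) with zero supply has no stopping flow. It also has no hits: multiply (1) by the current counter and sum over the states. Thus $z>0$.

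By Lemma 2, the round stops, its expected cost is at most $B/z$, and all hit flow lies on reachable states. If $X_t$ counts the hits on $t$, then $\sum_t\mathbb EX_t=1/z$.

For a list $\sigma$ with at least two marks, a *$\sigma$-episode* begins when C4 produces $\sigma$. It ends when the last mark of $\sigma$ is removed or the round stops. All $\sigma$-episodes begin in the same state. So, given the past, each has the same expected hit vector $\phi_\sigma$. If $\nu_\sigma$ is their expected number, then $G_\sigma/z=\nu_\sigma\phi_\sigma$.

Consider hits numbered $i<i'$. Just before hit $i'$, the first mark has counter $0<i$. By C3, the last mark has counter $i'-1\ge i$. Let $\sigma$ be the shortest prefix of the list whose last counter is at least $i$. Then hit $i'$ lies in a $\sigma$-episode, and hit $i$ is one of the $\omega(\sigma)$ hits immediately preceding that episode.

The destinations of those $\omega(\sigma)$ hits are known when the episode begins. Therefore
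$$\sum_t\mathbb E\binom{X_t}{2}\le\sum_\sigma\nu_\sigma\,\omega(\sigma)\|\phi_\sigma\|_\infty\le\frac{60h}{z}.$$
So $\sum_t\mathbb EX_t^2\le(120h+1)/z$. The Cauchy–Schwarz inequality gives
$$\sum_t\Pr[X_t>0]\ge\frac{(\sum_t\mathbb EX_t)^2}{\sum_t\mathbb EX_t^2}\ge\frac1{(120h+1)z}.\qquad∎$$

**Proof of Lemma 8:** Assume the lemma for the children of $w$. Then $\mu_w\ge\|f_w\|_\infty$. An iteration calls child $w'$ with probability $\zeta_{w'}/\mu_w$, so its expected hit vector is $f_w/\mu_w$. Its expected cost is at most
$$\frac1{\mu_w}\Big(\sum_{b\text{ at }w}\pi_{e_b}\big((\zeta_{w'})_{w'\in b}\big)+\sum_{w'}2\,\mathrm{cost}(T_{w'})\Big)\le\frac{2\,\mathrm{cost}(T_w)}{\mu_w},$$
because $\zeta_{w'}\le2\|f_{w'}\|_\infty$.

Every iteration makes at least one hit. Let $I_j$ be the expected number of iterations needed for $2^j$ hits. Then $I_0=1$. Also $I_{j+1}\le2I_j$, since meeting quota $2^j$ twice meets quota $2^{j+1}$. Wald's identity gives $2^j\le I_j\|f_w\|_1/\mu_w$. As $r\le2^h$,
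$$\mu_w/I_{h-1}\le\|f_w\|_1/2^{h-1}\le2\|f_w\|_\infty .$$

Let $j_w$ be the least $j$ with $\mu_w/I_j\le2\|f_w\|_\infty$. If $j_w=0$, then $\zeta_w=\mu_w\ge\|f_w\|_\infty$. Otherwise $\zeta_w\ge\mu_w/(2I_{j_w-1})>\|f_w\|_\infty$. This proves part 1, and Wald's identity gives part 2.

At the start of any iteration, the remaining quota is at most the full quota. The expected number of remaining iterations is thus at most $I_{j_w}$. The expected number of remaining hits on $t$ is at most $f_w(t)/\zeta_w\le1$, which is part 3. ∎

**Proof of Lemma 9:**

*Step 1: Checkpoints.* A call is *open* from its start until it returns. It is *live* if it is open, has made fewer hits than its quota, and no call of the same or a higher level has started inside it. A call that ceases to be live never becomes live again. Open calls are nested, and the levels of live calls strictly decrease inward. So at most $h$ calls are live.

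A call is live whenever it starts an iteration. Indeed, its quota is then unmet. Every call already started inside it has returned and met its own quota, so it has a lower level.

It therefore suffices to keep in $S$ the locations of the live calls and, briefly, the outcome of the latest move. Controls C1 and C2 do this.

*Step 2: The marking rule.* An iteration start is *$j$-clean* if every live call other than the current one has level greater than $j$. Every iteration start is $0$-clean.

Maintain pointers $m_0,\dots,m_{2h}$ to marks. Each mark is *owned* by the call at whose iteration start it was placed. Initially all pointers refer to the initial mark, which the root call owns. The *age* of a pointer is the number of hits since its mark was placed.

At an iteration start, an index $j<2h$ is *due* if either

- the owner of $m_j$ has returned, or
- $m_j$ has age at least $2^j$ and the start is $j$-clean.

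If any index is due, let $j$ be the largest one, and point $m_0,\dots,m_j$ to a new mark. We call this a *renewal of rank $j$*. It is *forced* if the owner of the old $m_j$ has returned, and *regular* otherwise.

The list in the state consists of the marks pointed to by $m_{2h},\dots,m_0$, with each placed mark listed once. A renewal of rank $j$ is then a legal use of C4, and its weight is the age of $m_{j+1}$.

Index $0$ is due whenever $m_0$ has positive age. Hits occur only at the beginning of iterations, so C3 is always legal. Once a mark's owner returns, all pointers to that mark are renewed at the next iteration start. This proves part 1.

*Step 3: Every renewal of rank $j$ occurs at a $j$-clean start. If it is forced, the current call has level greater than $j$.*

For regular renewals this holds by definition. For a forced renewal, induction on time shows that the old $m_j$ was placed at a $j$-clean start. Its owner has just returned, so the current call strictly encloses that owner. The current call is live now, and so it was live when the mark was placed. Its level therefore exceeds $j$. All other live calls have still higher levels.

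*Step 4: The age of $m_j$ never exceeds $3\cdot2^j$.*

For $j=2h$, this follows from the cutoff. For smaller $j$, it suffices to show that, after any hit, fewer than $2^{j+1}$ further hits occur before the next $j$-clean start.

If no live call has level at most $j$, the next start is $j$-clean. Otherwise let $C$ be the outermost such call, and let $i$ be its level. It ceases to be live within $2^i$ hits, in one of two ways.

- A call of level at least $i$ starts inside $C$. All other live calls then lie outside $C$, so this start is $j$-clean.
- $C$ meets its quota. Any remaining live call of level at most $j$ then has level less than $i$, and we repeat the argument.

The total number of hits is at most $2^j+2^{j-1}+\dots+1<2^{j+1}$.

*Step 5: At most $H'/2^j$ hits are immediately followed by the return of a call of level greater than $j$.*

Say that a hit has *type $i$* if the highest level among the calls returning right after it is $i$. Take hits $n<n'$ of type $i$, with returning calls $C$ and $C'$ of level $i$. We claim that $C'$ does not contain hit $n$.

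Suppose it does, and let $C''$ be the innermost call containing both hits. It lies within $C'$ and contains the last hit of $C'$. So it returns after hit $n'$, and its level is at most $i$. It also strictly contains $C$, so it has made at least $2^i$ hits by hit $n$. It therefore starts no iteration after hit $n$. Both hits then lie in one iteration of $C''$, and hence in one child call. This contradicts the choice of $C''$.

Thus distinct hits of type $i$ end disjoint calls with at least $2^i$ hits each. There are at most $H'/2^i$ such hits. Summing over $i>j$ completes this step.

*Step 6: There are at most $5H'/2^j$ renewals of rank at least $j$.*

List these renewals in time order. At most $H'/2^i$ are regular of rank $i$, so at most $2H'/2^j$ are regular. At most as many forced renewals directly follow a regular one in the list. The first renewal in the list is regular, because the root call owns the initial mark.

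It remains to count forced renewals whose predecessor in the list is also forced. Take one, of rank $i\ge j$. The call $C$ in which its predecessor occurred owns $m_j$, and has level greater than $j$ by Step 3.

At the time of the predecessor, the owner of the present $m_i$ was open, since otherwise index $i$ would have been due. That owner therefore contains or equals $C$. It has now returned, so $C$ has returned too. Moreover, $C$ returned right after the latest hit, since otherwise $m_j$ would have been renewed earlier. By Step 5, there are at most $H'/2^j$ such renewals.

Finally, Steps 4 and 6 bound the total weight by
$$\sum_{j=0}^{2h-1}\frac{5H'}{2^j}\cdot3\cdot2^{j+1}=60hH'.\qquad∎$$

**Proof of Lemma 10:** Let $H$ be the number of hits in the complete root call. Put $H'=\min\{H,L\}$ and $\zeta=\zeta_{\rm root}$. By Lemmas 3 and 8, $\mathbb EH=r/\zeta$, and the expected cost is at most $6\,\mathrm{OPT}/\zeta$.

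Every hit after the $L$th lies in a later iteration of a call that is live just after the $L$th hit. There are at most $h$ such calls. By Lemma 8(3), each contributes at most $r$ hits in expectation. Since $L=2^h\cdot2^h\ge2hr$,
$$\mathbb E[H-H']\le hr\Pr[H\ge L]\le\frac{hr}{L}\,\mathbb EH\le\frac12\,\mathbb EH .$$
Hence $\mathbb EH'\ge r/(2\zeta)$.

Let $x(\xi,\alpha)$ be the expected number of uses of control $\alpha$ in state $\xi$ during the execution in Lemma 9. These numbers are finite, because the tree and the quotas are finite and each steering has finite expected length. The execution depends on history, but each control is chosen before its outcome is drawn. So $x$ satisfies (1) with $z=1$.

By Lemma 9(1), all hits of a $\sigma$-episode occur between an iteration start and the return of that iteration's call. Lemma 8(3) then shows that $\|G_\sigma\|_\infty$ is at most the expected number of $\sigma$-episodes. By Lemma 9(2),
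$$\sum_\sigma\omega(\sigma)\|G_\sigma\|_\infty\le60h\,\mathbb EH'.$$
Dividing $x$ and $z$ by $\mathbb EH'$ gives a feasible solution of LP2. Its cost is at most
$$\frac{6\,\mathrm{OPT}/\zeta}{r/(2\zeta)}=\frac{12\,\mathrm{OPT}}{r}.\qquad∎$$
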